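# Periodic Lifted-State Feedback with One Nonlinear Observable for Uncertain Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based designs seek a controller that is linear in a lifted state and stabilizes every plant compatible with projection error, estimation error and disturbed data. This paper determines what that structure can achieve when its gain may be periodic in time. We consider compact convex sets of accessible analytic control-affine plants of order $n\ge2$, with a nowhere vanishing first input field and unconstrained inputs. For the fixed dictionary $(x,\|x\|^4)$, one periodic gain exponentially stabilizes all plants from a given compact neighborhood of the origin, within a given state domain, if and only if two conditions hold. Every linearization must be stabilizable, and the neighborhood must be steerable arbitrarily close to the origin by nonlinear feedback that depends continuously on the unknown plant. The equivalence fails with $n$ observables, and it fails for constant gains. For plants with controllable linearizations, an input integrator removes the convexity and input-field assumptions, accommodates open convex input constraints, and approximately recovers the trajectories of a controller that knows the plant. These are existence theorems. The gains may be large and fast, and robustness during operation is proved only for small disturbances.

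## 1 Introduction

### 1.1 Koopman Operator and Lifted-State Feedback

The Koopman approach describes a control-affine plant through a finite dictionary $z=\Psi(x)$ and a bilinear model for $z$ [4]. It suggests the controller $u=K\Psi(x)$, which is nonlinear in the state but linear in the design variable. Exact finite bilinear models require a finite-dimensional Lie algebra of system vector fields [7], so most models leave a residual. It is natural to expect that a larger region of attraction requires a larger and more accurate dictionary.

### 1.2 Koopman Operator and Robust Data-Driven Control

Strässer et al. [2] derived linear matrix inequalities (LMIs) for $K$ under a proportional bound on the residual. Using Petersen's lemma [5], Lin et al. [1] gave direct and indirect designs that address three uncertainties together:

- projection error, caused by the finite dictionary;
- estimation error, caused by the finite data set;
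- process disturbance, which corrupts the data.

These conditions, like the sum-of-squares conditions of [3], are sufficient only. They use Lyapunov functions that are quadratic in $z$, which can be a severe restriction [6]. Two questions remain.

- Is feedback that is linear in a fixed lifted state enough? Section 5.1 of [1] raises this question. It shows that higher-order terms preserve local stability and leaves their effect on the region of attraction open.
- How much of that region must be given up because the three uncertainties conceal the true plant?

### 1.3 Motivations and Contributions

We keep the controller linear in the lifted state and let its gain vary:
$$u=K(t)\Psi(x).\tag{1}$$
This controller has no memory and performs no identification. We compare it with arbitrary smooth feedback that is told the true plant and depends continuously on it.

- **Feedback reproduction.** For compact sets of accessible analytic plants with $n\ge 2$ and a nowhere vanishing first input field, (1) with $\Psi=(x,\|x\|^4)$ approximates the finite-time state trajectories of any such feedback. When the input fields are everywhere collinear, the feedback must not distinguish plants that differ only by a drift along those fields. A criterion for other dictionaries is also given (Theorem 1).
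- **Exact stabilizability condition.** If the set is also convex, as data-consistent sets under a convex prior are, and its linearizations are stabilizable, one periodic gain attains every compact region of attraction that the informed feedback attains (Theorem 2). The dimension $n+1$ is minimal, and time variation is necessary (Proposition 3).
- **Input constraints and performance.** With an input integrator, any compact family of analytic plants with controllable linearizations is covered. Open convex input constraints are respected, and exponentially decaying trajectories of an informed static feedback are approximated over the infinite horizon (Theorem 3).

Section 2 collects preliminaries. Sections 3 and 4 treat reproduction and stabilization. Section 5 discusses the results, Section 6 gives an example, and Section 7 concludes.

**Notations:** $\mathbb B_r$ is the closed Euclidean ball of radius $r$ about the origin. For a vector field $Y$, $L_Y$ is the Lie derivative and $e^{tY}$ is the flow. The pullback is $(e^Y)^*F=(De^Y)^{-1}F\circ e^Y$, so $(e^{\varepsilon Y})^*F=F+\varepsilon[Y,F]+O(\varepsilon^2)$. A *gain* is a piecewise constant matrix function of time.

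## 2 Mathematical Preliminaries

### 2.1 Plants and Dictionaries

Let $\mathbb X\subseteq\mathbb R^n$ be open and connected, with $n\ge2$. Let $\mathbb X_0\subset\mathbb X$ be a compact neighborhood of the origin. A plant $\theta=(f,G)$ is
$$\dot x=f(x)+G(x)u,\qquad G=[g_1\ \cdots\ g_m],\qquad f(0)=0.\tag{2}$$
We write $g=g_1$. The plant is *accessible* at $x$ if $f,g_1,\dots,g_m$ and their iterated brackets span $\mathbb R^n$ at $x$. Let $\Sigma$ be a set of plants.

**Assumption 1.** Each plant in $\Sigma$ is real analytic on $\mathbb X$, and its field $g$ has no zero. The set $\Sigma$ is compact for locally uniform convergence of all derivatives.

**Assumption 2.** Each plant in $\Sigma$ is accessible at every point of $\mathbb X_0\setminus\{0\}$.

For analytic plants, the rank of the Lie algebra is constant along trajectories [8, Ch. 5]. Assumption 2 is therefore automatic if the linearizations are controllable and $\mathbb X_0$ can be steered arbitrarily close to the origin.

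**Lemma 1.** Let the analytic vector fields $X_1,\dots,X_q$ on a connected open set be bracket generating at $x_0$.

(a) If an analytic function and all its iterated Lie derivatives along these fields vanish at $x_0$, it vanishes identically.

(b) If analytic fields $X_1',\dots,X_q'$ give the same iterated Lie derivatives of the coordinate functions at $x_0$, then $X_i'=X_i$ for all $i$.

*Proof.* For $k\le n+1$, the maps $t\mapsto e^{t_kX_{i_k}}\circ\dots\circ e^{t_1X_{i_1}}(x_0)$ are analytic near $t=0$. Up to factorials, the Taylor coefficients of a function composed with such a map are its iterated Lie derivatives at $x_0$. By Krener's theorem [8, Ch. 8], every neighborhood of $t=0$ contains a point where one of the maps with $k=n$ has rank $n$. Its image contains an open set.

In (a), the function vanishes on this set. In (b), the maps of the two families coincide near $t=0$, and differentiation in $t_{n+1}$ gives $X_i=X_i'$ on this set. Analytic continuation proves both claims. ∎

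As in [1], a dictionary $\Psi=(\psi_1,\dots,\psi_N)$ satisfies $\Psi(0)=0$ and $x=C\Psi(x)$ for a constant matrix $C$.

**Definition 1.** An analytic dictionary is *adequate* for $\Sigma$ if:

- (D1) $\Psi(x)$ and $\Psi(y)$ are linearly independent for all distinct $x,y\in\mathbb X\setminus\{0\}$;
- (D2) for each plant, the matrix $[\Psi\ \ L_g\Psi\ \ L_g^3\Psi]$ has rank three at some point.

Neither condition involves Koopman invariance or the size of a residual.

**Lemma 2.** Under Assumption 1, every analytic dictionary whose span contains $\|x\|^4$ is adequate. In particular, $\Psi=(x,\|x\|^4)$ is adequate.

*Proof.* If $\Psi(y)=\lambda\Psi(x)$ with $x,y\neq0$, then $y=\lambda x$ and $\lambda^4=\lambda$. Hence $\lambda=1$, which proves (D1).

For (D2), rotate coordinates so that $g(0)=\gamma e_1$ with $\gamma\ne0$. The minor belonging to $x_1,x_2,\|x\|^4$ equals $-24\gamma^4x_1x_2+O(\|x\|^3)$, so it is not identically zero. ∎

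### 2.2 Lie Extensions

We use the Lie saturation method [9] in a form that is uniform in the plant and the initial state.

Let $\mathcal F$ consist of the functions on $\mathbb X\times\Sigma$ that are smooth in $x$ and whose $x$-derivatives of every order, including zero, are jointly continuous. Fix a connected open set $\Omega\ni0$ with compact closure in $\mathbb X$, and put $\Omega_0=\Omega\setminus\{0\}$. Multiply $f$ and $G$ by a smooth cutoff that equals one near $\overline\Omega$ and has compact support $S\subset\mathbb X$. This changes no trajectory inside $\Omega$.

A *field* is a vector field in $x$ with components in $\mathcal F$ that vanishes for $x\notin S$. Convergence and closedness refer to the uniform norm on $S\times\Sigma$, within the space of fields or within $\mathcal F$.

**Definition 2.** A field $F$ belongs to $\mathcal R$ if, for all $T,\varepsilon>0$, some gain makes the flow of (1)–(2) $\varepsilon$-close to $e^{tF}$ for all $t\in[0,T]$, all initial states and all plants. Define
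$$\mathcal R^+=\{Y:f+\lambda Y\in\mathcal R\text{ for all }\lambda\ge0\},\qquad\mathcal E=\mathcal R^+\cap(-\mathcal R^+).$$

**Lemma 3.**

(a) $\mathcal R$ is closed and convex. Flows obtained by switching finitely often among its members are uniformly approximated by (1).

(b) $\mathcal R^+$ is a closed convex cone with $\mathcal R+\mathcal R^+\subseteq\mathcal R$. The set $\mathcal E$ is a closed linear space containing every $\psi_jg_i$.

(c) Suppose $F_j^\pm\in\mathcal R$, $Y_j^\pm\in\mathcal E$ and $Y_j^\pm\to0$. If $\frac12\sum_\pm(e^{Y_j^\pm})^*F_j^\pm\to F$, then $F\in\mathcal R$.

(d) $\mathcal E$ is a Lie algebra.

*Proof.* (a) Flows of fields are uniformly Lipschitz on bounded time intervals, so approximations can be concatenated. Fast switching gives convexity. Gronwall's inequality, with the Lipschitz constant of the limit field, gives closedness.

(b) For $F\in\mathcal R$ and $Y\in\mathcal R^+$, we have $(1-\lambda^{-1})F+\lambda^{-1}(f+\lambda Y)\to F+Y$ as $\lambda\to\infty$. The other assertions follow from (a) and the definitions.

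(c) Let $F_0\in\mathcal R$, $Y\in\mathcal E$ and $H=(e^Y)^*F_0$. On an interval of length $\tau$, apply $F_0+Y/\delta$, $F_0$ and $F_0-Y/\delta$ for times $\delta$, $\tau-2\delta$ and $\delta$. As $\delta\to0$, the end map tends uniformly to
$$e^{-Y}\circ e^{\tau F_0}\circ e^Y=e^{\tau H}.$$
Intermediate states stay within $\sup\|Y\|+o(1)$ of the flow of $H$.

Now choose $j$ large, alternate the two pullbacks fast enough, and finally take $\delta$ small. The claim follows from (a).

(d) For $Y,Z\in\mathcal E$, apply (c) to
$$\tfrac12(e^{\varepsilon Y})^*(f+2Z/\varepsilon)+\tfrac12(f-2Z/\varepsilon)\to f+[Y,Z].$$
The same holds for every real multiple of $Z$. ∎

## 3 Reproduction of Scheduled Feedback

### 3.1 Problem Formulation

A *scheduled feedback* on $[0,T]$ is a map $k(t,x,\theta)\in\mathbb R^m$ with $k(t,0,\theta)=0$. We require that $[0,T]$ split into finitely many intervals on each of which $k$ and all its $x$-derivatives are jointly continuous up to the endpoints. Such a feedback may be nonlinear and may use the entire plant. Our aim is to reproduce its trajectories by (1).

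Put
$$p_i=\|g_i\|^2f-(g_i^\top f)g_i,\qquad\pi(\theta)=(G,p_1,\dots,p_m),\qquad\Pi=\pi(\Sigma).$$
The set $\Pi$ is compact and metrizable. Two plants are *twins* if they have the same image under $\pi$. This means that they share $G$ and that the difference of their drifts is everywhere parallel to each $g_i$. If $G$ has rank at least two somewhere, analyticity shows that the plant has no twin except itself.

A function in $\mathcal F$ is *admissible* if it agrees on twins. We regard it as a function on $\mathbb X\times\Pi$. Products of bump functions in $x$ with continuous functions on $\Pi$ provide admissible cutoffs and partitions of unity.

Since $g$ has no zero in $\Omega$, accessibility there is equivalent to bracket generation by $p_1,g_1,\dots,g_m$. It therefore defines an open set $\mathcal N\subseteq\Omega_0\times\Pi$.

### 3.2 Main Results for Feedback Reproduction

Throughout this subsection, Assumption 1 holds and $\Psi$ is adequate. We first show that brackets give access to the state and the plant outside an exceptional set. We then remove that set.

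Write $a'=L_ga$ and $\{a,b\}=ab'-a'b$, so that $[ag,bg]=\{a,b\}g$. Define
$$E=\{\varphi\in\mathcal F:\varphi g\in\mathcal E\},\qquad\mathcal M=\{\mu\in\mathcal F:\mu E\subseteq E\}.$$
The space $E$ contains every $\psi_j$ and is closed under $\{\cdot,\cdot\}$. The set $\mathcal M$ is a closed algebra containing the constants.

Let $\nu=(\nu_I)$ list the $3\times3$ minors of $[\Psi\ \Psi'\ \Psi''']$, and put
$$\mathcal U=\{(x,\theta)\in\Omega_0\times\Sigma:\nu\ne0\}.$$
Two points of $\mathcal U$ are *equivalent* if every function in $\mathcal M$ agrees on them. A function on $\mathcal U$ with the regularity of $\mathcal F$ is *readable* if it agrees on equivalent points. Smooth functions of readable functions are readable.

**Lemma 4.**

(a) The functions $x$, $\nu$ and all members of $E$ are readable.

(b) If $h$ is readable, then so are $L_{g_i}h$ and $L_Yh$ for $Y\in\mathcal E$.

(c) If $\varphi$ is readable and has compact support in $\mathcal U$, then $\varphi g_i\in\mathcal E$ for every $i$.

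*Proof.* Expansion gives $\{a,\{b,\varphi\}\}=ab\varphi''-a'b\varphi'+(a'b'-ab'')\varphi$. Substituting $\{b,c\}$ for $b$ and summing cyclically yields
$$\sum_{\rm cyc}\{a,\{\{b,c\},\varphi\}\}=-2W(a,b,c)\,\varphi,\tag{3}$$
where $W$ is the Wronskian with respect to $L_g$. This is a classical identity for vector fields on a line; see [10]. We also have
$$\{a,\mu\varphi\}-\mu\{a,\varphi\}=a\mu'\varphi.$$
Thus $W(a,b,c)\in\mathcal M$ for $a,b,c\in E$, and $a\mu'\in\mathcal M$ for $a\in E$ and $\mu\in\mathcal M$. Each $\nu_I$ is the derivative of a Wronskian of three observables. Therefore
$$a\nu_I\in\mathcal M\qquad\text{for all }a\in E.\tag{4}$$

Suppose $\mathcal M$ does not separate a point of $\mathcal U$ from some point of $S\times\Sigma$. By (4), the vectors $\nu_I\Psi$ agree at the two points, and one of these vectors is nonzero. By (D1), the points have the same $x$, and hence the same $\nu$. In particular, both lie in $\mathcal U$. Applying (4) again proves (a).

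Now let $\varphi$ be as in (c), extended by zero. The preceding paragraph shows that it agrees at any two points of $S\times\Sigma$ that $\mathcal M$ does not separate. The Stone–Weierstrass theorem gives $\varphi\in\mathcal M$. The same applies to $\varphi\psi_j/\|\Psi\|^2$, so
$$\varphi=\sum_j\frac{\varphi\psi_j}{\|\Psi\|^2}\,\psi_j\in E.$$
This proves (c) for $i=1$.

From now on, $\omega$ denotes a smooth function of $(x,\nu)$ with compact support in $\mathcal U$. It is readable and can be chosen equal to one on any given compact subset of $\mathcal U$.

For (b), $\{\omega,\omega h\}=\omega^2h'$ shows that $h'$ is readable. For any field $Y$,
$$[ag,[bg,Y]]=ab[g,[g,Y]]+ab'[g,Y]-\big(bL_{[g,Y]}a+a(L_Yb)'-a'L_Yb\big)g.$$
Sum this over $(a,b)=(\omega h^2,\omega),(-2\omega h,\omega h),(\omega,\omega h^2)$. The kernel
$$\sum a(x)b(y)=\omega(x)\omega(y)(h(x)-h(y))^2$$
vanishes to second order on the diagonal, so the result is $-4\omega^2h'(L_Yh)g$. For $Y\in\mathcal E$, it follows that $h'L_Yh$ is readable.

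By polarization, $x_l'L_Yh+h'L_Yx_l$ is readable too. At two equivalent points, choose $l$ with $x_l'\ne0$. Taking $h=x_l$ shows that $L_Yx_l$ agrees at these points, and then $L_Yh$ agrees as well. The choice $Y=\psi_jg_i$, together with $\Psi\neq0$, completes (b).

Finally, for $\varphi$ as in (c),
$$[\varphi\psi_kg,\psi_jg_i]-[\varphi\psi_jg,\psi_kg_i]=\varphi\{\psi_k,\psi_j\}g_i+\varphi(\psi_kL_{g_i}\psi_j-\psi_jL_{g_i}\psi_k)g.$$
The left side and the last term belong to $\mathcal E$. The readable function $w=\sum_{j,k}\{\psi_k,\psi_j\}^2$ is positive on $\mathcal U$, because $\Psi$ and $\Psi'$ are independent there. Replacing $\varphi$ by $\varphi\{\psi_k,\psi_j\}/w$ and summing proves (c). ∎

The drift cannot be reversed, so it needs a separate argument.

**Lemma 5.** If $h$ is readable, then every $L_{p_i}h$ is readable.

*Proof.* Fix $i$ and write $D=L_{g_i}$. Let $\rho$ be readable with compact support in $\mathcal U\cap\{Dh\ne0\}$. Put
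$$\gamma=g_i/Dh,\qquad Y=\varepsilon\rho\sin(h/\varepsilon)\,\gamma\in\mathcal E.$$
For $0\le s\le1$, the path $e^{sY}x$ has length $O(\varepsilon)$. Its phase $\eta(s)=h(e^{sY}x)/\varepsilon$ satisfies $d\eta/ds=\rho(x)\sin\eta+O(\varepsilon)$.

Along this path, the Jacobian of $Y$ is $\rho(x)\cos\eta\,P+O(\varepsilon)$, where $P=\gamma(x)\,dh(x)$ is a projection. The inverse Jacobian of $e^Y$ is therefore $I+(a(1)-1)P+O(\varepsilon)$, with
$$a(s)=\exp\Big(-\rho(x)\int_0^s\cos\eta\Big).$$
For $b=a\cos\eta$ we find $da/ds=-\rho b$ and $db/ds=-\rho a+O(\varepsilon)$. Hence
$$a(1)=\cosh\rho-\cos(h/\varepsilon)\sinh\rho+O(\varepsilon).$$
Replacing $Y$ by $-Y$ changes the sign of $\rho$. Thus, uniformly,
$$\tfrac12\sum_\pm(e^{\pm Y})^*f=f+(\cosh\rho-1)(L_fh)\gamma+O(\varepsilon).\tag{5}$$
By Lemma 3(c), the limit belongs to $\mathcal R$.

Let $\sigma$ be readable with compact support in $\mathcal U\cap\{Dh\ne0\}$. For $\lambda\ge0$, the choice $\rho=2\operatorname{arsinh}(\sqrt{\lambda/2}\,\sigma Dh)$ gives $\cosh\rho-1=\lambda\sigma^2(Dh)^2$. Consequently,
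$$\sigma^2(Dh)(L_fh)g_i\in\mathcal R^+.\tag{6}$$
Cutting off where $Dh$ is small and passing to the limit extends (6) to every readable $\sigma$ with compact support in $\mathcal U$.

Next let $H=(h_1,h_2)$ and $q=(q_1,q_2)$ be readable. Take smooth bump functions with $\sum_k\sigma_k^2=1$ on $\mathbb R^2$, locally finite and supported in small balls about points $q^k$. Apply (6) to $\omega\sigma_k(q)$ and $q^k\cdot H$, sum over $k$, and shrink the balls. This gives
$$\omega^2(q\cdot DH)(q\cdot L_fH)g_i\in\mathcal R^+.$$
Choose $q=\delta^{-1}(Dh_2,-Dh_1)\pm\delta(0,1)$ and let $\delta\to0$. Both signs occur, so
$$\omega^2Dh_2\,(Dh_2\,L_fh_1-Dh_1\,L_fh_2)g_i\in\mathcal E.$$

Taking $h_1=h$, $h_2=x_l$ and summing over $l$ gives $\omega^2(L_{p_i}h)g_i\in\mathcal E$. By Lemma 4(b), the components of this field and of $g_i$ are readable. Since $p_i=0$ wherever $g_i=0$, the claim follows. ∎

**Proposition 1.** If $a$ is admissible and has compact support in $\mathcal N$, then $ag_l\in\mathcal E$ for every $l$.

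*Proof.* Call an open subset of $\Omega_0\times\Pi$ *good* if the conclusion holds for all admissible functions compactly supported in it. By a partition of unity, the union of all good sets is good. Let $Z$ be its complement in $\Omega_0\times\Pi$. We must show that $Z\cap\mathcal N$ is empty.

*Step 1: $\mathcal N\cap\{\nu\ne0\}$ is good.* By Lemmas 4 and 5, equivalent points have the same $x$ and the same iterated Lie derivatives of $x$ along all $p_i$ and $g_i$. If one of the points is accessible, Lemma 1(b) shows that the two plants are twins. An admissible function compactly supported in $\mathcal N\cap\{\nu\ne0\}$ is therefore readable, and Lemma 4(c) applies.

Let $\mathcal I$ be the set of admissible functions that vanish on $Z$.

*Step 2: $L_{g_i}\mathcal I\subseteq\mathcal I$.* Suppose $\varphi\in\mathcal I$ and $L_{g_i}\varphi\ne0$ at a point of $Z$. Since $\Psi\ne0$ there, a constant multiple $Y$ of some $\psi_jg_i$ satisfies $L_Y\varphi\ge2$ on a neighborhood $O$ of that point.

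Let $a$ be admissible with compact support in $O$. Choose a smooth $\beta:\mathbb R\to[0,1]$ that is zero on $(-\infty,-1]$ and one on $[1,\infty)$. For small $s>0$, set
$$a_+=a\beta(\varphi/s),\qquad a_-=a-a_+,\qquad b_\pm=a_\pm\circ e^{\mp sY}.$$
The functions $b_\pm$ are admissible, and $\pm\varphi\ge s$ on their respective supports. These supports avoid $Z$, so $b_\pm g_l\in\mathcal E$. Moreover,
$$\tfrac12\sum_\pm(e^{\pm sY})^*(f+2b_\pm g_l)=f+ag_l+O(s).$$
Lemma 3(c), applied to all multiples of $a$, shows that $O$ is good. This is a contradiction.

*Step 3: $L_{p_1}\mathcal I\subseteq\mathcal I$.* Suppose $\varphi\in\mathcal I$ and $L_{p_1}\varphi\ne0$ at a point of $Z$. By Step 2, $L_{g_i}\varphi=0$ on $Z$. Hence $L_f\varphi=L_{p_1}\varphi/\|g\|^2$ whenever $(x,\pi(\theta))\in Z$. After scaling $\varphi$, we have $L_f\varphi\ge2$ on $Z\cap O$ for some neighborhood $O$ of the point.

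Let $a$ be admissible with compact support in $O$, and put $Z_a=Z\cap\operatorname{supp}a$. On a fixed neighborhood $O'$ of this compact set,
$$L_f\varphi+\lambda aL_{g_l}\varphi\ge1\qquad\text{for all }\lambda\in[0,1].$$
Choose admissible $\chi_\delta$ with values in $[0,1]$, zero near $Z_a$ and one outside its $\delta$-neighborhood. Then $f+\chi_\delta ag_l\in\mathcal R$. On the $\delta$-neighborhood, $|\varphi|\le\epsilon_\delta$ with $\epsilon_\delta\to0$.

Speeds are bounded independently of $\delta$. A trajectory that visits the $\delta$-neighborhood thus stays in $O'$ for a further time $\tau_0>0$, independent of small $\delta$. During this time $\varphi$ increases at rate at least one. The total time spent in the $\delta$-neighborhood during $[0,T]$ is therefore at most $2\epsilon_\delta(T/\tau_0+1)$.

By Gronwall's inequality, the flows converge uniformly to the flow of $f+ag_l$. Thus $f+ag_l\in\mathcal R$ for every such $a$, and $O$ is good. This is again a contradiction.

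*Step 4.* Suppose $(x_0,\pi(\theta_0))\in Z\cap\mathcal N$. Choose a determinant $J$ of $n$ iterated brackets of $p_1,g_1,\dots,g_m$ that is nonzero at this point. By (D2), some $\nu_I(\cdot,\theta_0)$ is not identically zero on $\Omega$.

Step 1 gives $J\nu_I\in\mathcal I$. By Steps 2 and 3, all its iterated Lie derivatives along $p_1,g_1,\dots,g_m$ vanish at $(x_0,\theta_0)$. Lemma 1(a) forces $J\nu_I(\cdot,\theta_0)\equiv0$ on $\Omega$. This is impossible for a product of two nonzero analytic functions on a connected set. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\Psi$ be adequate. Let $k$ be a scheduled feedback on $[0,T]$ that agrees on twins and whose solutions from $\mathbb X_0$ exist in $\mathbb X$ on $[0,T]$. For every $\varepsilon>0$ there is one gain $K$ such that the solutions under (1) remain in $\mathbb X$ and satisfy
$$\|x_K(t;x_0,\theta)-x_k(t;x_0,\theta)\|\le\varepsilon\qquad\text{on }[0,T]\times\mathbb X_0\times\Sigma.$$

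*Proof.* The points $(x_k(t;x_0,\theta),\pi(\theta))$ form a compact set. Choose $\Omega$ to contain its projection onto $\mathbb X$. Accessibility is preserved along trajectories, so this compact set lies in $\mathcal N\cup(\{0\}\times\Pi)$. The latter set is open, because $\mathbb X_0$ is a neighborhood of the origin.

Multiply $k$ by an admissible cutoff that is compactly supported in this open set and equals one near the trajectories. Since $k(t,0,\theta)=0$, each $k(t,\cdot,\cdot)$ is now a uniform limit of admissible functions compactly supported in $\mathcal N$. Proposition 1 and Lemma 3(b) give $f+Gk(t,\cdot,\cdot)\in\mathcal R$. Approximate $k$ by a function that is piecewise constant in time and apply Lemma 3(a). ∎

**Remark 1.** The condition on twins is void when $\Sigma$ is a single plant, when $k$ does not depend on the plant, or when each $G$ has rank at least two somewhere. For an exact bilinear lift $L_g\Psi=b_0+B_1\Psi$, condition (D2) asks that $z$, $v$ and $B_1^2v$ be independent at one lifted state, where $v=b_0+B_1z$.

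## 4 Data-Driven Stabilization

### 4.1 Consistency with Data and Local Stabilization

Let $\Phi$ be any $C^1$ dictionary used for modeling. It need not equal $\Psi$. Let $\mathcal C$ be a compact convex set of bilinear models, such as the data ellipsoid of [1] or a single identified model. Given samples $(x_j,u_j,\dot z_j)$, call a plant *consistent* if both of the following hold:

- the matrix $D_0$ with columns $\dot z_j-\nabla\Phi(x_j)(f(x_j)+G(x_j)u_j)$ satisfies $D_0D_0^\top\preceq\Delta\Delta^\top$;
- some model in $\mathcal C$ satisfies, on the modeling domain,
$$\Big\|\nabla\Phi\,(f+Gu)-A\Phi-B_0u-\sum_iu_iB_i\Phi\Big\|\le c_1\|\Phi\|+c_2\|u\|.$$

These constraints are closed and jointly convex in the plant and the model. Within any convex prior class satisfying Assumption 1, the consistent plants therefore form a compact convex set $\Sigma$, whatever the sizes of $c_1$, $c_2$ and $\Delta$. An example of such a prior consists of plants with uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\mathbb X$ and with a fixed component of $g$ bounded below by a positive constant.

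**Definition 3.** A gain *stabilizes $\Sigma$ from $\mathbb X_0$* if there are $M,\gamma,\bar d>0$ with the following property. For every plant, every $x(0)\in\mathbb X_0$ and every measurable $d$ with $\|d\|_\infty\le\bar d$, the solution of $\dot x=f+GK(t)\Psi+d$ stays in $\mathbb X$ and satisfies
$$\|x(t)\|\le Me^{-\gamma t}\|x(0)\|+M\|d\|_\infty.$$

Near the origin we use an auxiliary linear result, proved in Appendix A.

**Proposition 2.** Let $\Theta$ be a compact set of stabilizable pairs $(A,B)$. Suppose a row vector $c$ satisfies $cBe_1>0$ on $\Theta$. Then some gain on an interval of positive length makes the transition matrix of $\dot x=(A+BK(t))x$ have norm less than $1/4$ for every pair in $\Theta$.

**Lemma 6.** Let Assumption 1 hold, and let the linearizations satisfy the hypotheses of Proposition 2. There are $r_0>0$ and a periodic gain $K_{\rm loc}$, independent of $\mathbb X_0$, with the following property. Suppose a gain on $[0,T]$ steers $\mathbb X_0$ into $\mathbb B_{r_0}$, within $\mathbb X$, for every plant. Following it by $q$ periods of $K_{\rm loc}$ and repeating the whole cycle stabilizes $\Sigma$ from $\mathbb X_0$ for all large $q$.

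*Proof.* Repeat the gain of Proposition 2 periodically, and multiply it by $C$ to obtain $K_{\rm loc}$. By compactness, the nonlinear period maps have derivatives of norm at most $1/2$ on a common ball $\mathbb B_{r_0}$. Solutions from this ball thus satisfy $\|x(t)\|\le M_0e^{-\gamma_0t}\|x(0)\|$.

During the first phase the origin is an equilibrium, so $\|x(t)\|\le L\|x(0)\|$ with a common $L$. Choose $r$ with $\mathbb B_r\subseteq\mathbb X_0$. For large $q$, the map $P$ of the complete cycle satisfies
$$\|P(x)\|\le\tfrac12\min\{\|x\|,r\}\qquad\text{on }\mathbb X_0.$$
Over one cycle, a sufficiently small disturbance moves trajectories by at most $L'\|d\|_\infty$. They then remain in $\mathbb X$ and end in $\mathbb B_r$. Iteration gives the estimate in Definition 3. ∎

### 4.2 Main Results for Data-Driven Stabilization

**Theorem 2.** Let $\Sigma$ be convex and satisfy Assumptions 1 and 2. Let $\Psi=(x,\|x\|^4)$, or any other adequate dictionary. The following are equivalent.

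(i) One periodic gain stabilizes $\Sigma$ from $\mathbb X_0$.

(ii) Every pair $(\nabla f(0),G(0))$ is stabilizable. Moreover, for every $\varepsilon>0$ there are $T$ and a scheduled feedback that steers $\mathbb X_0$ into $\mathbb B_\varepsilon$ at time $T$, within $\mathbb X$, for every plant.

The feedback in (ii) need not agree on twins.

*Proof.* Assume (i). Then $K(t)\Psi(x)$ is itself a scheduled feedback with the required property. The linearized closed loop decays exponentially, which excludes uncontrollable modes in the closed right half-plane. Thus (ii) holds.

Assume (ii). The vectors $g(0)$ form a compact convex set that avoids zero, so they lie in an open half-space. Lemma 6 supplies $r_0$. By that lemma and Theorem 1, it suffices to find a scheduled feedback that agrees on twins and steers $\mathbb X_0$ into $\mathbb B_{r_0/2}$.

*Step 1: a barrier for each plant.* Take $k$ and $T$ from (ii) with $\varepsilon=r_0/4$. By continuity, $k$ steers a compact neighborhood $\mathbb X_1$ of $\mathbb X_0$ into $\mathbb B_{r_0/2}$. Choose $\Omega$ containing all these trajectories, cut off as in Section 2.2, and denote the closed-loop flows by $\phi_t^\theta$.

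Let $\rho$ be smooth, zero on $\mathbb X_0$ and one outside $\mathbb X_1$. Define $V(t,x,\theta)=\rho((\phi_t^\theta)^{-1}x)$. Then $\nabla V$ is uniformly bounded, is supported in $\Omega_0$, and satisfies
$$\partial_tV+\nabla V\cdot(f_\theta+G_\theta k(t,x,\theta))=0.\tag{7}$$

*Step 2: a common representative for twins.* For $\eta>0$, choose plants $\theta_j$ and a finite partition of unity $(\lambda_j)$ on $\Pi$ such that $\pi(\theta)$ and $\pi(\theta_j)$ are $\eta$-close on $\overline\Omega$ whenever $\lambda_j(\pi(\theta))>0$. By convexity,
$$s(\theta)=\sum_j\lambda_j(\pi(\theta))\,\theta_j\in\Sigma.$$
The map $s$ is continuous and agrees on twins.

Every plant satisfies $f=p_1/\|g\|^2+ag$, with a scalar function $a$ that is uniformly bounded on $\overline\Omega\times\Sigma$. Hence, on $\overline\Omega$,
$$f_{s(\theta)}+G_{s(\theta)}k(t,x,s(\theta))=f_\theta+G_\theta v+O(\eta),\qquad\|v\|\le C_1,\tag{8}$$
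with constants independent of $\eta$.

*Step 3: dominating the matched term.* Put $\bar V(t,x,\theta)=V(t,x,s(\theta))$ and $w=G_\theta^\top\nabla\bar V$. The scheduled feedback $u=-\kappa w$ agrees on twins. By (7) and (8), its trajectories satisfy
$$\frac{d\bar V}{dt}\le-\kappa\|w\|^2+C_1\|w\|+C_2\eta\le\frac{C_1^2}{4\kappa}+C_2\eta.$$
Choose $\eta$ small and $\kappa$ large so that the right side is at most $1/(2T)$. Solutions from $\mathbb X_0$ then have $\bar V\le1/2$. They remain in $\phi_t^{s(\theta)}(\mathbb X_1)\subset\Omega$ and end in $\mathbb B_{r_0/2}$. ∎

**Remark 2.** Condition (ii) contains no bound on $c_1$, $c_2$ or $\Delta$, and no common Lyapunov function. It requires stabilizability in dimension $n$ only, so uncontrollable modes of a lifted model play no role. It does require continuous dependence on the plant, and we do not claim that separate stabilizability of each plant implies it.

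The inputs in Theorems 1 and 2 can be large. An integrator moves the large signals inside the controller.

**Theorem 3.** Let $\mathbb U\ni0$ be open and convex. Let $\Sigma$ be a family of analytic plants $\dot x=F(x,u)$ on $\mathbb X\times\mathbb U$, compact as in Assumption 1, with $F(0,0)=0$ and controllable linearizations.

Let $k:\mathbb X\times\Sigma\to\mathbb U$ have components in $\mathcal F$ and satisfy $k(0,\theta)=0$. Suppose its solutions $x^*$ from $\mathbb X_0$ stay in $\mathbb X$ and decay exponentially, uniformly over $\mathbb X_0\times\Sigma$. Write $u^*=k(x^*,\theta)$.

For every $\varepsilon>0$ there is one periodic gain such that the controller
$$\dot u=K(t)\begin{bmatrix}\xi\\ \|\xi\|^4\end{bmatrix},\qquad\xi=(x,u),\qquad u(0)=0,$$
makes $\xi=0$ exponentially stable for every plant. For $x(0)\in\mathbb X_0$, the solution stays in $\mathbb X\times\mathbb U$, tends to zero exponentially, and satisfies
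$$\sup_{t\ge0}\|x-x^*\|+\int_0^\infty\big(\|x-x^*\|+\|u-u^*\|\big)\,dt\le\varepsilon.\tag{9}$$

*Proof.* Consider the extended plants $\dot x=F(x,u)$, $\dot u=v$. They satisfy Assumption 1 and share a constant input matrix. Their drifts have zero $u$-component, so there are no distinct twins. Their linearizations are controllable, so they are accessible on a common ball and Lemma 6 applies.

Fix $\delta>0$ so small that $\mathbb B_{3\delta}$ lies in this ball and in $\mathbb B_{r_0}$. Choose $T$ such that the supremum and the integral of $\|(x^*,u^*)\|$ over $[T,\infty)$ are at most $\delta$.

Apply the scheduled feedback $v=-\mu(u-k(x,\theta))$. Then $u(t)$ is an average of zero and earlier values of $k$. While $x$ remains near $x^*$, the input stays in a compact subset of $\mathbb U$, and $e=u-k(x,\theta)$ satisfies $\dot e=-\mu e+O(1)$. Thus $\|e(T)\|+\int_0^T\|e\|\,dt=O(1/\mu)$.

By Gronwall's inequality, a large $\mu$ makes the part of (9) over $[0,T]$ at most $\delta$ and gives $\xi(T)\in\mathbb B_{2\delta}$. In particular, the extended plants are accessible on $\mathbb X_0\times\{0\}$. For small $r$, solutions from $\mathbb B_r$ also end in $\mathbb B_{2\delta}$.

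Apply Theorem 1 to $(\mathbb X_0\times\{0\})\cup\mathbb B_r$ with accuracy $\delta/(1+T)$, and then apply Lemma 6. The first cycle contributes $O(\delta)$ to (9), with a constant depending only on $M_0$ and $\gamma_0$.

Over any later cycle, the supremum and integral of $\|\xi\|$ are bounded by a multiple of its starting value, independently of $q$. These starting values decrease geometrically, and the first of them tends to zero as $q\to\infty$. Taking $\delta$ small and then $q$ large proves (9). ∎

**Remark 3.** By (9), every locally Lipschitz running cost that vanishes at the origin is matched to within $O(\varepsilon)$, uniformly over the plants. If the optimal feedbacks satisfy the hypotheses on $k$, one controller is nearly optimal for all plants at once.

## 5 Discussions on the Proposed Results

### 5.1 Sharpness of the Lifted-State Feedback Structure

**Proposition 3.**

(a) For every $n\ge2$, the implication (ii)⇒(i) of Theorem 2 fails for all dictionaries with $N=n$.

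(b) It fails for constant gains, even if the $C^1$ dictionary may be chosen freely for the given $\Sigma$.

*Proof.* (a) Take the single plant $\dot x=u$ with $m=n$, and set
$$\mathbb X=\mathbb R^n\setminus\{x:\|x\|=1,\ x_n\ge0\},\qquad\mathbb X_0=\mathbb B_{1/2}\cup\{\pm2e_n\}.$$
The set $\mathbb X\setminus\mathbb B_{1/2}$ is connected. A smooth time-varying vector field compactly supported there moves the two isolated points into the open unit ball. Then $u=-x$ establishes (ii).

If $N=n$, the identity $x=C\Psi(x)$ forces $\Psi$ to be linear. Under any gain, the solutions from $\pm2e_n$ are opposite. To approach zero they must meet the unit sphere simultaneously, and one of them then leaves $\mathbb X$.

(b) Take $\mathbb X=\mathbb R^2$ and the convex family
$$\dot x=\begin{bmatrix}1&-1\\1&1\end{bmatrix}x+\begin{bmatrix}1\\\beta\end{bmatrix}u,\qquad|\beta|\le1.$$
Its controllability determinant is $1+\beta^2$, so scheduled pole placement gives (ii).

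Let $k_1x_1+k_2x_2$ be the linear part of $K\Psi$. Exponential stability at $\beta=0$ requires negative trace, so $k_1<-2$. At $\beta=1$ it requires positive determinant, so $2+2k_1>0$. These conditions are incompatible. ∎

The results have three limitations. They give no bound on the gain, its switching rate, its period or the margin $\bar d$. The region $\mathbb X_0$ is guaranteed when the controller starts at the beginning of its cycle. The projection error must come from a fixed analytic plant, whereas the LMIs of [1, 2] also tolerate a residual that varies arbitrarily in time.

### 5.2 Comparison with Existing Works

**Koopman-based synthesis.** The designs in [1]–[3] are computable but need a robustly stabilizable lifted model. Theorem 2 is necessary and sufficient, and uses the same $n+1$ observables for every plant set and region in its class. It provides no convex program for the gain.

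**Control of ensembles and flows.** The use of brackets to create parameter dependence comes from ensemble control [11, 12]. The general criterion of [11] concerns driftless systems under open-loop inputs and assumes a Lie span condition. Finite families of vector fields that interpolate data or approximate diffeomorphisms appear in [13, 14], where the designer chooses the fields. Collective steering of a known linear plant by a time-varying gain is studied in [15]. Here the plant is unknown, has drift and may have one input. The needed density is proved from (D1) and (D2).

**Periodic and adaptive control.** Scheinker and Krstić [16] use oscillations to realize a gradient feedback for a given Lyapunov function when the control direction is unknown. Miller [17] attains nearly optimal performance for compact sets of linear plants with a periodic controller that has an estimation phase. Shakouri et al. [18] stabilize compact sets of stabilizable discrete-time linear plants by nonlinear dynamic feedback. Theorems 2 and 3 treat nonlinear plants, prescribed regions and state constraints, with a feedback confined to one fixed finite dictionary.

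## 6 Illustrative Example

Consider
$$\dot x_1=x_2,\qquad\dot x_2=a(x)+\beta(x)u,$$
where $(a,\beta)$ ranges over a compact family of analytic functions on $\mathbb R^2$. Assume that $a(0)=0$ and that $\beta$ has no zero. Its sign may differ between plants. The inverted pendulum of [1] has this form.

A controller that knows the plant can use $k=-(a+x_1+2x_2)/\beta$ and obtain $\ddot x_1+2\dot x_1+x_1=0$. Given $\mathbb X_0$, let $\mathbb X$ be a bounded open ball containing these responses. Let $\mathbb U$ be an open interval containing the values of $k$ on $\mathbb X\times\Sigma$.

Theorem 3 gives one periodic gain on the four observables
$$x_1,\quad x_2,\quad u,\quad(x_1^2+x_2^2+u^2)^2.$$
It reproduces the linear response to any prescribed accuracy for every plant and keeps the input in $\mathbb U$. The dictionary contains neither $\sin x_1$ nor any other information about $a$ and $\beta$.

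## 7 Conclusions

For compact convex sets of accessible analytic plants with stabilizable linearizations and a nowhere vanishing first input field, periodic feedback linear in $(x,\|x\|^4)$ attains every compact region of attraction available to continuously scheduled nonlinear feedback. Within this class, and with unconstrained gains, a larger or more accurate dictionary cannot enlarge the set of solvable stabilization problems. How much it can reduce the gain or improve the disturbance margin remains open, as does efficient computation of the gain.

## References

[1] Y. Lin, B. Wu, N. Bai, Z. Sun, Y. Ren, C. Chen, Z. Duan. Integrating uncertainties for Koopman-based stabilization. arXiv:2508.11533, 2025.

[2] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, F. Allgöwer. Koopman-based feedback design with stability guarantees. *IEEE Trans. Automat. Control* 70, 2025.

[3] R. Strässer, J. Berberich, F. Allgöwer. Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency. arXiv:2411.03875, 2024.

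[4] R. Strässer, K. Worthmann, I. Mezić, J. Berberich, M. Schaller, F. Allgöwer. An overview of Koopman-based control: From error bounds to closed-loop guarantees. arXiv:2509.02839, 2025.

[5] A. Bisoffi, C. De Persis, P. Tesi. Data-driven control via Petersen's lemma. *Automatica* 145, 2022.

[6] S. L. N. A. Hanna, N. Hoischen, S. Hirche, A. Lederer. On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems. arXiv:2604.09267, 2026.

[7] N. Katayama, Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

[8] A. Agrachev, Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[9] V. Jurdjevic. *Geometric Control Theory*. Cambridge University Press, 1997.

[10] Yu. P. Razmyslov. *Identities of Algebras and Their Representations*. American Mathematical Society, 1994.

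[11] A. Agrachev, Yu. Baryshnikov, A. Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.

[12] J.-S. Li, N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Control* 54, 2009.

[13] A. Agrachev, A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702, 2020.

[14] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2, 2020.

[15] M. Abdelgalil, T. T. Georgiou. Collective steering in finite time: Controllability on $GL^+(n,\mathbb R)$. arXiv:2411.18766, 2024.

[16] A. Scheinker, M. Krstić. Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions. *IEEE Trans. Automat. Control* 58, 2013.

[17] D. E. Miller. Near optimal LQR performance for a compact set of plants. *IEEE Trans. Automat. Control* 51, 2006.

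[18] A. Shakouri, M. Heidema, H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[19] L. Moreau, D. Aeyels. Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. *Systems Control Lett.* 51, 2004.

[20] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Automat. Control* 13, 1968.

## A Proof of Proposition 2

The proof combines high-gain reduction with the quadratic averaging term familiar from vibrational control [19].

**Lemma 7.** Let $W(\theta)\subseteq\mathbb R^n$ be a continuous family of subspaces over a compact set $\Theta$. Let $A(\theta):W\to W$ and $b(\theta)\in W$ be continuous, and let $\alpha:\mathbb R^n\to(0,\infty)$ be continuous. Consider the generators
$$A+b\ell-\kappa\alpha(b)bb^\top,$$
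where $\ell$ is a constant row vector and $\kappa\ge0$. Suppose $b,Ab,\dots,A^{r-1}b$ are independent on a compact set $\Theta_0\subseteq\Theta$, with span $R_r$.

For every $\eta>0$, some finite product $\Phi$ of forward flows of generators has duration at most $\eta$ and satisfies
$$\|\Phi\|\le1+\eta\ \text{ on }\Theta,\qquad\|\Phi|_{R_r}\|\le\eta\ \text{ on }\Theta_0.$$

*Proof.* Call a continuous family $X$ *attainable* if, for every $t>0$, $e^{tX}$ is a uniform limit of such products of duration $t$. Define $\mathcal R^+$ and $\mathcal E$ from the attainable families, with $A$ in place of $f$. The proof of Lemma 3 applies. Since only end maps matter here, $e^{-Y}Xe^Y$ is attainable for every attainable $X$ and every $Y\in\mathcal E$.

Where $b\ne0$, let $Q$ be the orthogonal projection of $W$ onto $W\cap b^\perp$. For any continuous function $\chi(b)$ that vanishes near $b=0$, we claim that
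$$\chi\,b\ell Q\in\mathcal E,\qquad-\chi^2\,b(QAb)^\top\in\mathcal R^+.\tag{10}$$

For constant rows $k,\ell$, the commutator of $bk$ and $b\ell$ is $bw$, where $w=(kb)\ell-(\ell b)k$ and $wb=0$. Further commutators with $be_i^\top$ multiply it by the components $b_i$. By polynomial approximation, $p(b)bw\in\mathcal E$ for every continuous $p$. Taking $k=e_i^\top$, $p=\chi b_i/\|b\|^2$ and summing gives the first inclusion.

For $Y=\chi b\ell Q$ we have $Y^2=0$, so
$$\tfrac12\sum_\pm e^{\mp sY}Ae^{\pm sY}=A-s^2YAY.$$
Thus $-YAY\in\mathcal R^+$. Summing over $\ell=e_i^\top$ gives the second inclusion.

We now use induction on $r$. For $r=0$, take $\Phi=I$. For $r\ge1$, choose $\delta>0$ with $\|b\|\ge2\delta$ on $\Theta_0$. Let $\chi$ be zero for $\|b\|\le\delta$ and one for $\|b\|\ge2\delta$. On $\Theta'=\{\|b\|\ge\delta\}$, put
$$W'=W\cap b^\perp,\qquad A'=QA|_{W'},\qquad b'=\chi QAb.$$
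On $\Theta_0$, the first $r-1$ Krylov vectors of $(A',b')$ form a basis of $QR_r$. The induction hypothesis, with $\alpha=1$ and a small tolerance, gives a product $\Phi'$ with parameters $(t_j,\ell_j,\kappa_j)$. Append a very short last factor with $\ell=0$ and $\kappa=0$.

Set $N_j=\chi(\ell_jQ-\kappa_jb'^\top)$, extended by zero outside $\Theta'$. By (10), the families
$$X_j=A-M\alpha(b)\,b\,(b^\top-\|b\|^2N_j)$$
are attainable for every $M\ge0$. Outside $\Theta'$, we have $\|e^{tX_j}\|\le e^{t\|A\|}$.

On $\Theta'$, write $x=\zeta+yb$ with $\zeta\in W'$. Under $X_j$, the variable $e=y-N_j\zeta$ satisfies
$$\dot\zeta=A'\zeta+yQAb,\qquad\dot e=-M\alpha\|b\|^2e+O(\|x\|).$$
Hence, as $M\to\infty$, uniformly on $\Theta'$,
$$e^{t_jX_j}\to(I+bN_j)\,e^{t_j(A'+b'\ell_j-\kappa_jb'b'^\top)}Q.$$
Since $Q(I+bN_j)=Q$ and the last $N_j$ is zero, the product tends to $\Phi'Q$. A small induction tolerance and a large $M$ give both required bounds with room to spare. Approximating each attainable flow by a product of generator flows completes the proof. ∎

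*Proof of Proposition 2.* Let $b=Be_1$, and let $R(\theta)$ be the controllable subspace of $\theta=(A,B)$. Every closed-loop transition matrix preserves $R(\theta)$.

The first inclusion in (10) uses only constant gains. It shows that $bc-bcQ=\alpha(b)bb^\top$ belongs to $\mathcal E$, where $\alpha(b)=cb/\|b\|^2>0$ on the range of $b$. Thus the products in Lemma 7 for any pair $(A+BK_0,b)$, with $K_0$ constant, can be approximated using gains.

Let $\Theta_0\subseteq\Theta$ be a compact set on which $\dim R=r$. Heymann's lemma [20] states that a controllable pair can be made controllable from any nonzero input column by constant feedback. Applied on $R$ at a point of $\Theta_0$, it gives $K_0$ such that the first $r$ Krylov vectors of $(A+BK_0,b)$ span $R$. This persists nearby in $\Theta_0$.

Cover $\Theta_0$ by finitely many such compact neighborhoods and concatenate the gains from Lemma 7. For any $\eta>0$, this gives a transition matrix $J$ with
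$$\|J\|\le2\ \text{ on }\Theta,\qquad\|J|_R\|\le\eta\ \text{ on }\Theta_0.\tag{11}$$

The sets $\Theta^{(r)}=\{\dim R\le r\}$ are compact. We construct transition matrices $\Phi_r$ of positive duration with $\|\Phi_r\|<1/4$ on $\Theta^{(r)}$. Since $\Theta^{(0)}$ is empty, start with $\Phi_0=e^A$.

Given $\Phi_{r-1}$, the set $\Theta_0=\{\theta\in\Theta^{(r)}:\|\Phi_{r-1}\|\ge1/4\}$ is compact, and $\dim R=r$ on it. Choose $J$ as in (11), with $\eta\max_\Theta\|\Phi_{r-1}\|<1$.

On $\Theta^{(r)}\setminus\Theta_0$, we have $\|J\Phi_{r-1}\|<1/2$. On $\Theta_0$, the restriction of $J\Phi_{r-1}$ to $R$ has norm less than one. Its action on $\mathbb R^n/R$ is that of $e^{\tau A}$ for the total duration $\tau>0$, which has spectral radius less than one by stabilizability.

Thus $J\Phi_{r-1}$ has spectral radius less than one throughout the compact set $\Theta^{(r)}$. Its powers tend to zero uniformly there, and a sufficiently high power serves as $\Phi_r$. The case $r=n$ proves the proposition. ∎
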